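# MINIMAX PORTFOLIO RISK UNDER BLOCKWISE CORRELATION WITH MANY UNKNOWN BLOCKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the minimum variance portfolio, with short sales allowed, can be learned from $n$ Gaussian observations of $p$ assets with a blockwise correlation matrix. The model has at most $K$ blocks, each with at least two assets, a positive semi-definite matrix of block correlations, and arbitrary variances. We assume $p/n\to\infty$, $p\log p=o(n^2)$ and $K/n\to\gamma\in[0,1)$. When the memberships are known, the minimax ratio of out-of-sample variance to oracle variance is asymptotically $\frac12\sqrt{p/n}$ for every $\gamma$. The usual plug-in portfolio can have a ratio of order at least $p/n$, even with one block. When the memberships and the block number are unknown, the minimax ratio is asymptotically
$$\frac{\sqrt{p/n}}{(1-\gamma)(1+\sqrt{1-\gamma})}.$$
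A closed-form portfolio attains this value after one greedy clustering step. No separation between blocks, balance of block sizes or bound on eigenvalues is required.

## 1 Introduction

Blockwise correlation matrices have been used in portfolio selection since Elton & Gruber (1973). Assets are divided into groups, the correlation of two assets depends only on their groups, and each asset keeps its own variance. The purpose is to control estimation error, which badly damages the sample minimum variance portfolio once $p$ is comparable to $n$ (El Karoui, 2010). Likelihood methods for the model were developed by Engle & Kelly (2012), Tsay & Pourahmadi (2017) and Archakov & Hansen (2024). Anonymous (n.d.), the starting point of this article, gives a closed-form estimator, BCME, and proves asymptotic normality for a fixed number $K$ of blocks. That paper treats unknown memberships by assuming exact recovery, evaluates portfolios empirically, and leaves open the case where $K$ is comparable to $n$.

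Existing theory does not say how good a portfolio the model can deliver. Bunea et al. (2020) find the separation needed to recover the blocks, but blocks too close to be recovered can still matter for hedging. In factor models, Ding et al. (2021) and Chang et al. (2026) give conditions under which the oracle variance is attained. The latter allow $p\gg n$, with a fixed number of sufficiently strong factors. Donoho & Ghorbani (2018) obtain optimal Sharpe ratio guarantees among orthogonally equivariant estimators, for a fixed number of spikes and $p\asymp n$. Cheng et al. (2026) prove minimax bounds over all rules for the equivalent beamforming problem in fixed dimension. To our knowledge, the minimax portfolio risk of the blockwise model has not been determined, even for one block.

In this paper, we find that risk with its exact constant, for Gaussian data with $n\ll p$, $p\log p\ll n^2$ and $K/n\to\gamma<1$. Unknown variances alone inflate the variance by the factor $\frac12\sqrt{p/n}$ in the worst case. Further known blocks cost nothing to first order. Unknown memberships multiply the risk by
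$$\frac{2}{(1-\gamma)(1+\sqrt{1-\gamma})},$$
so they are free if and only if $K=o(n)$. The optimal portfolio regresses on estimated group means by generalized least squares, with weights taken from the spectrum of the within-group deviations.

Section 2 treats known memberships, and Section 3 treats unknown memberships and block number. Section 4 concludes. The proofs are in the Appendix.

## 2 Portfolio estimation with known memberships

### 2.1 Basic notations and definition

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for a vector of ones. A function of a symmetric matrix acts on its eigenvalues. Let $c=p/n$.

Partition $\{1,\dots,p\}$ into blocks $\mathbb S_k$. A blockwise correlation matrix $R$ has off-diagonal entries $\rho_{kk'}$ on $\mathbb S_k\times\mathbb S_{k'}$. Let $\mathcal B_K$ contain all $\Sigma=\Lambda R\Lambda$, with $\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_p)\succ0$, such that:

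- there are at most $K$ blocks, each of size at least two;
- $\Delta=(\rho_{kk'})$ is positive semi-definite, and $d_k:=1-\rho_{kk}>0$ for every $k$.

A vector $y\sim\mathcal N(0,\Sigma)$ can then be written as
$$y_j=\sigma_j(f_k+\sqrt{d_k}\,\epsilon_j),\qquad j\in\mathbb S_k,\tag{1}$$
with independent $f\sim\mathcal N(0,\Delta)$ and $\epsilon\sim\mathcal N(0,I_p)$.

A portfolio is a vector $\omega$ with $\mathbf 1^\top\omega=1$. Its variance divided by the smallest possible variance is
$$L(\omega,\Sigma)=\omega^\top\Sigma\omega\cdot\mathbf 1^\top\Sigma^{-1}\mathbf 1 .$$
We call $V_n$ *the minimax ratio* if some estimator satisfies (2), and every estimator satisfies (3), for all $\varepsilon>0$:
$$\sup_{\Sigma\in\mathcal B_K}P\{L(\hat\omega,\Sigma)>(1+\varepsilon)V_n\}\to0,\tag{2}$$
$$\sup_{\Sigma\in\mathcal B_K}P\{L(\hat\omega,\Sigma)\ge(1-\varepsilon)V_n\}\to1.\tag{3}$$

### 2.2 Portfolio estimation

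Let $n_1=\lceil\sqrt{p\log p}\rceil$. Set aside three subsamples of size $n_1$, and call the rest the main sample. All sample moments are uncentered. The first subsample gives standard deviations $\hat\sigma_j$. The second gives $\hat d_k$, one minus the sample correlation of a fixed pair in $\mathbb S_k$. The main sample gives reciprocal standard deviations $\hat u_j$. Form three positions:

1. $\omega^{(1)}$ holds the asset with the smallest $\hat\sigma_j$.
2. $\omega^{(2)}$ is the main-sample minimum variance portfolio of the group means of $y_j/\hat\sigma_j$.
3. $\omega^{(3)}_j=v_j/\hat\sigma_j$, where $v_j=(\hat u_j-|\mathbb S_k|^{-1}\sum_{l\in\mathbb S_k}\hat u_l)/\hat d_k$ for $j\in\mathbb S_k$.

Let $\hat\omega_0$ be the portfolio in their span with the smallest variance on the third subsample.

### 2.3 Asymptotic analysis

We use three conditions.

**(C1)** The observations are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal B_K$.

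**(C2)** As $n\to\infty$, $p/n\to\infty$ and $p\log p/n^2\to0$.

**(C3)** $K/n\to\gamma\in[0,1)$. We write $q=\sqrt{1-\gamma}$.

Condition (C1) allows a singular $\Delta$, very unequal blocks, and blocks that are arbitrarily close to each other. Condition (C2) implies $n_1=o(n)$. Condition (C3) includes fixed $K$; larger $K$ is covered by Corollary 1.

**Theorem 1.** *Under Conditions (C1)–(C3), when the memberships are given, the minimax ratio is $\frac12\sqrt{p/n}$, and $\hat\omega_0$ attains it. Even with one block and a known, fixed correlation $\rho\in(0,1)$, every estimator satisfies (3) on that subclass with $V_n=\frac12\sqrt{p\rho/\{n(2-\rho)\}}$.*

With one block and equal variances, equal weights are optimal. The loss in Theorem 1 is therefore due to heterogeneous variances. Plugging in their estimates can square it. For one block, BCME combines the sample variances with the average sample correlation.

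**Proposition 1.** *Assume (C1) and (C2), with one block, fixed $\rho\in(0,1)$ and $\sigma_j^{-1}=1+(-1)^j/\sqrt n$. The portfolio proportional to $\hat\Sigma_{\rm BCME}^{-1}\mathbf 1$ satisfies*
$$L\ge\Big\{\frac{\rho}{1-\rho}\Big(\frac{1-\rho^2}{3-\rho^2}\Big)^2-o_p(1)\Big\}\frac pn .$$

The mechanism resembles the dispersion bias of Goldberg et al. (2022), with noisy variances in place of a noisy eigenvector.

## 3 Unknown block number and group memberships

The estimator has three steps and does not use $K$.

**Step 1 (clustering).** From the first $n_1$ observations compute $\hat\sigma_j$ and $\hat d_{jl}$, one minus the sample correlation of assets $j$ and $l$. Put $\delta=C_0\sqrt{\log p/n_1}$, for a sufficiently large absolute constant $C_0$, and
$$D(j,l)=\max_{i\ne j,l}|\log\hat d_{ji}-\log\hat d_{li}|.$$
This is a logarithmic version of the COD dissimilarity of Bunea et al. (2020). Choose an unassigned seed $j_0$, group it with all unassigned $l$ such that $D(j_0,l)\le2\delta$, and repeat. For $j$ in the cluster of $j_0$, set
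$$\mu_j=\hat\sigma_j^{-1}\hat d_{j_0l_0}^{-1/2},\qquad x_j=\mu_jy_j,$$
where $l_0$ minimizes $D(j_0,l)$ over all $l\ne j_0$.

**Step 2 (group means and deviations).** Let $\mathcal G$ be the span of $\mu$ and the cluster indicators. Let $O_1$ and $O_2$ be orthonormal bases of $\mathcal G\cap\mu^\perp$ and $\mathcal G^\perp$, and let $\hat K$ be the number of columns of $O_1$. Every portfolio has the form
$$\omega(\eta,\beta)=\mathrm{diag}(\mu)\big(\mu/\|\mu\|^2-O_1\eta-O_2\beta\big).$$
Its return is $\xi-\eta^\top h-\beta^\top x^\circ$, where $\xi=\mu^\top x/\|\mu\|^2$, $h=O_1^\top x$ and $x^\circ=O_2^\top x$. Stack the remaining $N=n-n_1$ observations of these variables as the rows of $\boldsymbol\xi$, $H$ and $X$.

**Step 3 (closed form).** Define $t(x)=(2-x)_+$ and
$$g_q(x)=\frac{s(1+q-s)}{(1+q)\{1-(1-q)s\}},\qquad s=\begin{cases}1,&x\le2,\\ (x-\sqrt{x^2-4})/2,&x>2.\end{cases}$$
With $M=(XX^\top-pI)/\sqrt{Np}$, $T=t(M)$ and $\hat q=(1-\hat K/N)^{1/2}$, set
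$$\hat\eta=(H^\top TH)^{-1}H^\top T\boldsymbol\xi,\qquad \hat\beta=\frac{X^\top g_{\hat q}(M)(\boldsymbol\xi-H\hat\eta)}{\sqrt{Np}},\qquad\hat\omega=\omega(\hat\eta,\hat\beta).\tag{4}$$
If (4) is undefined, use equal weights. Put
$$V_n^*=\frac{\sqrt{p/n}}{q^2(1+q)}.$$

**Theorem 2.** *Under Conditions (C1)–(C3), the portfolio (4) satisfies (2) with $V_n=V_n^*$.*

**Theorem 3.** *Under Conditions (C1)–(C3), every estimator that is not given the memberships satisfies (3) with $V_n=V_n^*$, even if it is given $K$.*

The least favorable market explains the weight $T$. Most of its blocks are small and must be hedged by regression. The other assets lie in nearly identical blocks, whose differences form a hidden factor at the spectral detection threshold of Baik et al. (2005). The posterior precision of that factor is essentially $2I-M$.

**Corollary 1.** *Assume (C1) and (C2).*

*(i) Under (C3), the minimax ratio with unknown memberships is $V_n^*$, which is $2/\{q^2(1+q)\}$ times the ratio with known memberships.*

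*(ii) If $\liminf K/n\ge1$ and the memberships are unknown, every estimator satisfies (3) with $V_n=B\sqrt{p/n}$, for every fixed $B$.*

*(iii) If $K\ge n+2$ and $n$ is large, then $\sup_{\mathcal B_K}P(L>B)=1$ for every $B$ and every estimator, even with known memberships.*

## 4 Conclusion and remarks

Under (C1)–(C3), we have found the exact first-order cost of unknown variances and of unknown memberships. At $K=n/2$, for example, not knowing the groups multiplies the minimax ratio by about $2.34$.

These are worst-case results. The least favorable markets contain correlations close to one, so smaller classes may have smaller constants. The upper bounds use normality, and no result here concerns long-only portfolios. Bounded $p/n$ and $p\log p\gtrsim n^2$ are not covered. In the latter range, our bound on the clustering error is too weak for the proof of Theorem 2.

## References

Anonymous. Inferences on covariance matrix with block-wise correlation structure. Manuscript under review, n.d.

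I. Archakov and P. R. Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. *Rev. Econ. Stat.*, 106:1099–1113, 2024.

Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 16:863–875, 1988.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33:1643–1697, 2005.

F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227:494–521, 2011.

F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.*, 48:111–137, 2020.

J. Chang, Y. Ding, Z. Shi, and B. Zhang. Zero variance portfolio. arXiv:2602.19462, 2026.

Z. Cheng, S. Chen, and D. Song. Fundamental limits of adaptive beamforming under finite training. arXiv:2609.06136, 2026.

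K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Y. Ding, Y. Li, and X. Zheng. High dimensional minimum variance portfolio estimation under statistical factor models. *J. Econometrics*, 222:502–515, 2021.

D. L. Donoho and B. Ghorbani. Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403, 2018.

N. El Karoui. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Ann. Statist.*, 38:3487–3566, 2010.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110:14557–14562, 2013.

E. J. Elton and M. J. Gruber. Estimating the dependence structure of share prices: implications for portfolio selection. *J. Finance*, 28:1203–1232, 1973.

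R. Engle and B. Kelly. Dynamic equicorrelation. *J. Bus. Econ. Statist.*, 30:212–228, 2012.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

L. R. Goldberg, A. Papanicolaou, and A. Shkolnik. The dispersion bias. *SIAM J. Financial Math.*, 13:521–550, 2022.

A. Montanari and Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. arXiv:2211.00488, 2022.

R. S. Tsay and M. Pourahmadi. Modelling structured correlation matrices. *Biometrika*, 104:237–242, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# APPENDIX

## A Four technical lemmas

We use four standard facts. Here $Z$ is an $m\times l$ standard Gaussian matrix. Matrix remainders are measured in spectral norm.

**(F1)** For symmetric $A$, $\|ZAZ^\top-\mathrm{tr}(A)I\|\le C\{\sqrt{m+x}\,\|A\|_F+(m+x)\|A\|\}$ with probability at least $1-2e^{-x}$. This is the Hanson–Wright inequality with a net argument (Vershynin, 2018).

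**(F2)** For $m\le l$, the singular values of $Z$ lie within $\sqrt m+x$ of $\sqrt l$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). If $m\to\infty$ and $l/m\to\infty$, the spectral law of $(ZZ^\top-lI)/\sqrt{ml}$ tends to the semicircle law $\nu_0$ on $[-2,2]$ (Bai & Yin, 1988).

**(F3)** A $B$-Lipschitz function of $Z$ has variance at most $B^2$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2B^2}$.

**(F4)** If $\vartheta\sim\mathcal N(0,v)$ and a regular model has constant Fisher information $\mathcal I$ for $\vartheta$, then $E\,\mathrm{Var}(e^\vartheta\mid\text{data})\ge(Ee^\vartheta)^2/(\mathcal I+1/v)$ (Gill & Levit, 1995).

**Lemma 1.** *Under (C1) and (C2), with probability tending to one uniformly in $\Sigma$, Step 1 produces at most $K$ clusters and, conditionally on the first $n_1$ observations,*
$$\mathrm{Cov}(x)\succeq(1-C\delta)I,\qquad\mathrm{tr}\,\mathrm{Cov}(x^\circ)\le p(1+C\delta).$$
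*Moreover, $\delta\sqrt c\to0$.*

*Proof.* The last claim holds because $\delta\sqrt c\le C_0(p\log p/n^2)^{1/4}$. Let $r_{jl}$ be the true correlation, $d_{jl}=1-r_{jl}$ and $a_j=\sigma_j/\hat\sigma_j$. By (F2) and a union bound, every $2\times2$ sample covariance matrix lies between $1\pm C\sqrt{\log p/n_1}$ times its population version. For large $C_0$ this gives
$$|\log a_j|\le\delta,\qquad|\log(\hat d_{jl}/d_{jl})|\le\delta,\qquad|a_j-a_l|\le\delta\sqrt{d_{jl}}.$$
For the second bound when $r_{jl}\ge0$, write $d_{jl}=(1-r_{jl}^2)/(1+r_{jl})$, whose numerator is a determinant divided by two variances. When $r_{jl}<0$, an additive bound suffices. For the third, $a_j^{-2}-a_l^{-2}$ is the sample covariance of the uncorrelated variables $y_j/\sigma_j\mp y_l/\sigma_l$, whose variances are $2d_{jl}$ and at most $4$.

Two assets in one block have $D\le2\delta$. Each seed therefore exhausts its block, and there are at most $K$ clusters.

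Suppose $D(j,l)\le2\delta$, with $j\in\mathbb S_k$, $l\in\mathbb S_{k'}$ and $k\ne k'$. In the definition of $D$, take $i$ to be another member of $\mathbb S_k$, and then of $\mathbb S_{k'}$. This shows that $d_k$ and $d_{k'}$ are both within a factor $e^{4\delta}$ of $d_{jl}$. Hence
$$\mathrm{Var}(f_k-f_{k'})=2d_{jl}-d_k-d_{k'}=O(\delta)d_k .$$
By (1), the idiosyncratic part of each $x_j$ has variance $1+O(\delta)$, which proves the first bound. The factor part of $x_j$ differs from that of its seed by a variable of variance $O(\delta)$. Thus $\mathrm{Var}(x_j-x_l)\le2+C\delta$ within clusters.

In a cluster of size $m$, the squared deviations from the mean sum to $(2m)^{-1}\sum_{j,l}(x_j-x_l)^2$. The total of these sums over all clusters is at least $\|x^\circ\|^2$, which proves the second bound. ∎

Let $m(z)=\int(x-z)^{-1}d\nu_0$, so that $z=-m-1/m$. For $\theta\ge0$, let $\nu_\theta$ have Stieltjes transform $m/(1+\theta m)$. On $[-2,2]$ it has density $(1-\theta x+\theta^2)^{-1}$ with respect to $\nu_0$. If $\theta>1$, it also has an atom at $\theta+1/\theta$. Put
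$$w=1-q,\quad\lambda=\frac{w}{q^2},\quad J=\frac1{1+\lambda t},\quad\psi=\frac{tJ}{q^2(1+q)},\quad g=g_q,\quad\ell(\theta)=(1+q)\int\psi\,d\nu_\theta .$$

**Lemma 2.** *We have $\int J\,d\nu_0=q^2$, $\int\psi\,d\nu_0=1$ and $\int tJ^2d\nu_0=2q^4/(1+w)$. For all $\theta\ge0$, $\ell(\theta)\asymp(1+\theta)^{-2}$ and*
$$\Big(1-\theta\int gJ\,d\nu_\theta\Big)^2+\int(gJ)^2d\nu_\theta=\int\psi^2d\nu_\theta\le\frac{2\{2\ell(\theta)-\theta\ell(\theta)^2\}}{(1+w)(1+q)^2}.\tag{5}$$

*Proof.* By continuity, assume $w,\theta>0$. Let $b=1/\lambda=w+1/w-2$. Then $J=b/(t+b)$, $\gamma\psi=t/(t+b)$ and $\gamma=w(1+q)$. For $0<s\le1$ we have $\int(s+1/s-x)^{-1}d\nu_0=s$, so $\int(t+b)^{-1}d\nu_0=w$. The operator
$$1+b\,\partial_b=1-\frac{w(1-w)}{1+w}\,\partial_w$$
maps $1/(t+b)$ to $t/(t+b)^2$. The three integrals follow. Partial fractions, followed by the same operator, give
$$\int\frac{\psi\,d\nu_0}{s+1/s-x}=\frac{\phi(s)}{1+q},\qquad\phi(s):=1-\frac{(1-s)^2}{1-ws}=\frac{s(1+q-s)}{1-ws},\tag{6}$$
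$$\int\frac{\psi^2d\nu_0}{s+1/s-x}=\frac{2}{(1+w)(1+q)^2}\Big\{1-\frac{(1-s)^2(2-s-ws)}{2(1-ws)^2}\Big\}.$$
Take $s=\min(\theta,1/\theta)$. Since $\psi$ vanishes beyond $2$, the left sides are $\theta\int\psi\,d\nu_\theta$ and $\theta\int\psi^2d\nu_\theta$. Thus $\theta\ell(\theta)=\phi(s)\asymp s$. Since $(2-s-ws)/2\ge(1-s)^2$, the last brace is at most $2\phi-\phi^2$. This proves the inequality in (5).

For the equality, let $F^\flat(x)=-\int\{F(x)-F(x')\}(x-x')^{-1}d\nu_0(x')$. We claim that
$$\Big(\int F\,d\nu_0-\theta\int F^\flat d\nu_\theta\Big)^2+\int(F^\flat)^2d\nu_\theta=\int F^2d\nu_\theta .$$
If $F=1/\{m(z)(x-z)\}$, then $F^\flat=1/(x-z)$. For two such functions, with $m=m(z)$ and $m'=m(z')$, both sides of the polarized identity equal $\{(1-mm')(1+\theta m)(1+\theta m')\}^{-1}$. Expansion at infinity proves the claim for polynomials. Bounded almost everywhere approximation of $F'$ extends it to Lipschitz $F$.

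Finally, $\psi^\flat=(w/\gamma)J=gJ$ on $[-2,2]$, and (6) gives $\psi^\flat=g=gJ$ beyond $2$. ∎

The next lemma uses the resolvent method for low-rank perturbations (Benaych-Georges & Nadakuditi, 2011), with a scaling that permits unbounded spikes. Let $\mathcal C_j$ consist of the functions $F$ for which $(x+3)^jF(x)$ extends continuously to $[-5/2,\infty]$.

**Lemma 3.** *Let $W$ be symmetric of order $N$, with spectral law tending to $\nu_0$ and $\|W\|\le2+o_p(1)$. Let $U$ be an independent $N\times r$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries, where $r=o(N)$. Let $\Theta=\mathrm{diag}(\theta_i)\succeq0$ be arbitrary, $V=U(I+\Theta)$, and $M=W+U\Theta U^\top+E$ with $\|E\|=o_p(1)$.*

*(i) If $F\in\mathcal C_2$, then $V^\top F(M)V=\mathrm{diag}\{(1+\theta_i)^2\int F\,d\nu_{\theta_i}\}+o_p(1)$.*

*(ii) If $F-(x+3)^{-1}\in\mathcal C_2$, then*
$$\{I-\Theta U^\top F(M)U\}(I+\Theta)=\mathrm{diag}\Big\{(1+\theta_i)\Big(1-\theta_i\int F\,d\nu_{\theta_i}\Big)\Big\}+o_p(1).$$

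*(iii) If $F\in\mathcal C_1$, then $F(M)$ and $F(M)V$ change by $o_p(1)$ when $E$ is set to zero.*

*All these matrices are $O_p(1)$.*

*Proof.* Fix $z\le-3$, and let $R_z=(W+E-z)^{-1}$ and $\Gamma=U^\top R_zU$. By (F1), $\Gamma=m(z)I+o_p(1)$ and
$$U^\top R_zR_{z'}U=\int\frac{d\nu_0}{(x-z)(x-z')}\,I+o_p(1).$$
With $D=(I+\Theta)^{-1}$, it follows that
$$B_z:=\{D+(I-D)\Gamma\}^{-1}=\mathrm{diag}\Big\{\frac{1+\theta_i}{1+\theta_im(z)}\Big\}+o_p(1).$$
The resolvent identity gives
$$(M-z)^{-1}V=R_zUB_z,\qquad\{I-\Theta U^\top(M-z)^{-1}U\}(I+\Theta)=B_z .$$
This proves (i) for $F=\{(x+3)(x-z)\}^{-1}$, (ii) for $F=(x+3)^{-1}$, and (iii) for $F=(x-z)^{-1}$.

The functions $(x+3)/(x-z)$ span a dense subspace of $C[-5/2,\infty]$, by uniqueness of Stieltjes transforms. Also, $(M+3)^{-1}V=O_p(1)$, and $(1+\theta)^2\int(x+3)^{-2}d\nu_\theta$ is bounded in $\theta$. Uniform approximation proves (i) and (iii). Part (ii) follows from (i), because $\Theta U^\top=(I-D)V^\top$. ∎

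The last lemma is a leave-one-out calculation in the manner of El Karoui et al. (2013).

**Lemma 4.** *Let $M\succeq-\frac52I$ be deterministic, with spectral law tending to $\nu_0$. Write $T,J,g$ for $t(M),J(M),g(M)$. Let $H$ be $N\times k$ with i.i.d. $\mathcal N(0,1/N)$ entries and $k/N\to\gamma<1$. Put $G=H^\top TH$, $\eta=G^{-1}H^\top v$ and $\kappa=\lambda/\int tJ^2d\nu_0$. Then $\|G^{-1}\|=O_p(1)$. Uniformly over unit vectors $u,v$ in a given subspace of dimension $o(N)$,*
$$u^\top H\eta=\lambda u^\top Jv+o_p(1),\qquad\|\eta\|^2=\kappa\|Jv\|^2+o_p(1),$$
$$\|gH\eta\|^2=\lambda^2\|gJv\|^2+\|\eta\|^2\int(gJ)^2d\nu_0+o_p(1).$$

*Proof.* Work in an eigenbasis of $M$, and let $h_i^\top$ be the rows of $H$. Choose $t_0>0$ with $\nu_0(t>t_0)>\gamma$. By (F2), an event $\{\|H\|\le3,\ G\succeq c_0I\}$, with $c_0>0$ fixed, fails with exponentially small probability. On it, the matrices
$$HG^{-1}H^\top,\qquad HG^{-2}H^\top,\qquad HG^{-1}H^\top g^2HG^{-1}H^\top$$
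are bounded Lipschitz functions of $H$. Extend their bilinear forms off the event as Lipschitz functions, and apply (F3) on a net of size $e^{o(N)}$. The forms are then uniformly within $o_p(1)$ of their expectations on the event. Changing the sign of a row of $H$ preserves the event, so these expected matrices are diagonal. It remains to find the diagonals.

Let $G_i=G-t_ih_ih_i^\top$, $\lambda_N=N^{-1}\mathrm{tr}\,G^{-1}$ and $\kappa_N=N^{-1}\mathrm{tr}\,G^{-2}$. We have
$$G^{-1}h_i=G_i^{-1}h_i/(1+t_ih_i^\top G_i^{-1}h_i).$$
The $G_i^{-1}$ are simultaneously bounded by (F2), and removing a row changes normalized traces by $O(1/N)$. By (F1), the first two diagonals are $\lambda_N/(1+\lambda_Nt_i)$ and $\kappa_N/(1+\lambda_Nt_i)^2$, up to a uniform $o_p(1)$.

The identity $\sum_it_ih_i^\top G^{-1}h_i=k$ and Lemma 2 give $\lambda_N\to\lambda$ in probability. The identity $\sum_it_ih_i^\top G^{-2}h_i=N\lambda_N$ then gives $\kappa_N\to\kappa$. Separating the term $j=i$, the third diagonal is
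$$\sum_jg_j^2(h_j^\top G^{-1}h_i)^2=\lambda^2g_i^2J_i^2+\frac{J_i^2}{N}\sum_jg_j^2h_j^\top G^{-2}h_j+o_p(1).$$
The last average tends to $\kappa\int(gJ)^2d\nu_0$. Bounded convergence passes these limits to the expectations. ∎

## B Proof of Proposition 1

Let $\hat u_j=1/\hat\sigma_j$, computed from all the data, and let $\bar u$ be their mean. The weights are proportional to $\hat u_j(\hat u_j-\hat t\bar u)$, where $\hat t=p\hat\rho/(1-\hat\rho+p\hat\rho)=1-O_p(1/p)$.

Given the factor, the ratios $\hat\sigma_j^2/\sigma_j^2$ are i.i.d. and tend to one uniformly. Their centered versions, multiplied by $\sqrt n$, have variance tending to $2(1-\rho^2)$ and bounded fourth moment. Put $v=(1-\rho^2)/2$. Linearizing the inverse square root and applying the law of large numbers gives
$$\sum_j\hat u_j(\hat u_j-\hat t\bar u)=\{1+v+o_p(1)\}c,\qquad\sum_j\sigma_j\hat u_j(\hat u_j-\hat t\bar u)=\{v+o_p(1)\}c .$$
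The factor alone therefore contributes variance $\rho v^2/(1+v)^2+o_p(1)$. On the other hand, $R$ has eigenvalue $1-\rho$ on $\mathbf 1^\perp$, so $\mathbf 1^\top\Sigma^{-1}\mathbf 1\ge\{1-o(1)\}c/(1-\rho)$. Multiplying proves the claim. ∎

## C Proof of Theorem 1

Step I proves the upper bound, and Step II the lower bound.

**Step I.** Let $\mathcal E(\omega)=(\mathbf 1^\top\omega)^2/\omega^\top\Sigma\omega$, $u_j=1/\sigma_j$ and $B=\max_ju_j^2$. Let $P_k$ restrict a vector to $\mathbb S_k$ and center it. In sums over $j$, the index $k$ denotes the block of $j$.

The matrix $R$ preserves block-constant vectors and has eigenvalue $d_k$ on contrasts in $\mathbb S_k$. Hence $\mathbf 1^\top\Sigma^{-1}\mathbf 1=A+s$, where $s=\sum_k\|P_ku\|^2/d_k$ and $\sqrt A=u^\top z$ for a block-constant $z$ with $z^\top Rz=1$. Since $\Delta\succeq0$, we have $\sum_jz_j^2d_k\le1$.

Let $a_j=\sigma_j/\hat\sigma_j$, with block means $\bar a_k$. The position $z_ja_j/(\bar a_k\sigma_j)$ is a combination of the group means. The vector $(a_j/\bar a_k-1)$ is a contrast with entries $O(\delta)$. So this position has variance $1+O(\delta^2)$ and total weight $\sqrt A+O(\delta\sqrt s)$. Gaussian least squares with at most $K-1$ regressors loses only a factor $O_p(1)$, by (C3) and (F2). Thus
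$$A\le O_p(1)\,\mathcal E(\omega^{(2)})+o(s).\tag{7}$$

Next condition on the factors and on the second subsample. Clip $a_j$ and $a_j'=\sigma_j\hat u_j$ to $[e^{-\delta},e^\delta]$; with probability tending to one, this changes nothing. The clipped variables are independent, and their means are $1+o(1)$ and constant within blocks. As functions of the noise, they are Lipschitz with constants $\{1+o(1)\}\sqrt{d_k/n_1}$ and $\{1+o(1)\}\sqrt{d_k/n}$ respectively.

Put $e_j=u_j(a_j'-Ea_j')$. By (F3) and Chebyshev's inequality, $\sum_je_j^2/d_k\le\{1+o_p(1)\}cB$. Any sum of the terms $(P_ku)^\top P_ke/d_k$ with fixed bounded coefficients is $O_p(\sqrt{sB/n})$. With $Q=s+cB$, we obtain
$$\sum_jv_j^2d_k\le\{1+o_p(1)\}Q,\qquad\mathbf 1^\top\omega^{(3)}=\sum_jv_ju_ja_j=\{1+o(1)\}s+o_p(\sqrt{BQ}).$$
The second relation also uses $\mathrm{Var}(\sum_jv_ju_ja_j\mid v)\le CB\sum_jv_j^2d_k/n_1$.

Because $v$ sums to zero in each block, the factor part of the return of $\omega^{(3)}$ is $\sum_jv_j(a_j-Ea_j)f_k$. Its variance is $O_p(Q/n_1)$. So $\omega^{(3)}/\sqrt Q$ has variance at most $1+o_p(1)$. Its covariance with each $y_j/\sigma_j$ is uniformly $o_p(1)$, since $|v_j|d_k\le C\sqrt B$ and $B/Q\le1/c$.

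Scaled to unit variance, $\omega^{(1)}$ has total weight $\{1+o_p(1)\}\sqrt B$. Combining these two positions with coefficients $\sqrt B$ and $s/\sqrt Q$ gives $\mathcal E\ge\{1-o_p(1)\}(B+s^2/Q)$. The third subsample estimates every variance in the span of the three positions with uniform relative error $o_p(1)$. By (7),
$$L(\hat\omega_0,\Sigma)\le O_p(1)+\{1+o_p(1)\}\frac{s(s+cB)}{sB+cB^2+s^2}\le O_p(1)+\{1+o_p(1)\}\frac{\sqrt c}2 .$$
All bounds are uniform over $\mathcal B_K$.

**Step II.** We use the elementary inequality
$$(1-x)^2+y^2\ge(1+a^2)^{-1}\qquad\text{if }|x|\le ay.\tag{8}$$
Take one block, with $\rho=\rho_n$ bounded away from zero. Put $\tau^2=(1-\rho)/\rho$, $s^2=c\rho/(2-\rho)$ and $v=\tau^2s/p$. Draw the $\log\sigma_j$ independently from $\mathcal N(0,v)$, and let $b_j=(\sigma_j/E\sigma_j-1)/\tau$. Then $\max_j|\tau b_j|=o_p(1)$, $\|b\|^2=\{1+o_p(1)\}s$ and $\sum_jEb_j^4=O(1/n)$.

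With $\beta=-\tau\omega$, the variance of $\omega$ divided by $\rho(E\sigma_j)^2$ is
$$(1-b^\top\beta)^2+\{1+o_p(1)\}\|\beta\|^2.$$
Let $b_c$ be $b$ minus its coordinate mean. The feasible choice $\beta=b_c/\|b_c\|^2-\tau\mathbf 1/p$ makes this expression $\{1+o_p(1)\}/s$.

Reveal the factor sample $\mathbf f$. The $b_j$ remain independent under the posterior. The information for $\log\sigma_j$ is $\mathcal I=2n+\|\mathbf f\|^2/\tau^2$. By (F4), the posterior mean $\hat b$ satisfies
$$E(\|\hat b\|^2\mid\mathbf f)\le\frac p{\tau^2}\Big(e^v-1-\frac v{1+v\mathcal I}\Big)\le sv(\mathcal I+1)=1+o_p(1).$$
The fourth moment bound gives $\|\hat b\|^2\le1+o_p(1)$ and $\max_j\mathrm{Var}(b_j\mid\text{data})=o_p(1)$. Hence every estimator has $|b^\top\hat\beta|\le\{1+o_p(1)\}\|\hat\beta\|$.

By (8), $L\ge\{1-o_p(1)\}s/2$ under the prior. A supremum over $\Sigma$ is at least the prior average. Fixed $\rho$ gives the second assertion, and $\rho_n\to1$ gives the first. ∎

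## D Proof of Theorem 2

Step I reduces the problem to a spiked matrix. Step II computes the variance of the portfolio, and Step III bounds it.

Condition on a first subsample for which Lemma 1 holds. It suffices to treat an arbitrary sequence of covariance matrices and such subsamples along which $\hat K/N$ converges. The limit is at most $\gamma$, and $V_n^*$ increases with $\gamma$, so we may call the limit $\gamma$. Since $N\sim n$, we write $c=p/N$ in this proof.

**Step I.** The coefficients in (4) are linear in $\xi$. Rescale $\xi$ so that the oracle variance is $c^{-1/2}$. We must show that the variance of (4) is at most $1/\{q^2(1+q)\}+o_p(1)$. Let $(\eta_0,\beta_0)$ be the oracle coefficients. The lower bound on $\mathrm{Cov}(x)$ gives
$$\|\beta_0\|^2\le\{1+o(1)\}c^{-1/2}.\tag{9}$$

By Lemma 1, $\mathrm{Cov}(x^\circ)-(1-C\delta)I$ is positive semi-definite, with trace $O(p\delta+K)=o(\sqrt{Np})$. Choose $\tau\to0$ so slowly that this trace is at most $\tau^2\sqrt{Np}$ and $\tau\sqrt c\to\infty$. At most $2\tau N$ eigenvalues of $\mathrm{Cov}(x^\circ)$ exceed $\tau\sqrt c$. Write them as $\sqrt c\,\theta_i$, and let $z$ collect the corresponding standardized principal components. Write the other components as $\Sigma_e^{1/2}e$, with $e$ standard Gaussian. Then
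$$\|\Sigma_e\|\le\tau\sqrt c,\qquad\|\Sigma_e-I\|_F^2=o(p),\qquad\mathrm{tr}\,\Sigma_e=p+o(\sqrt{Np}).\tag{10}$$

Let $\xi_0=\xi-\eta_0^\top h$. In the Gaussian space spanned by $h$, let $h_2$ be an orthonormal basis of the variables uncorrelated with $(z,\xi_0)$. Let $h_1$ span their orthogonal complement, which has dimension $o(N)$. Extend $z$ to an orthonormal basis $\zeta$ of the span of $(z,\xi_0,h_1)$, and give the added coordinates $\theta_i=0$. Then $\zeta$ has dimension $o(N)$ and is independent of $h_2$.

The returns $\xi-\eta^\top h$ are exactly the variables $a^\top\zeta-\eta_2^\top h_2$, where $\eta_2$ is free and $a$ lies in an affine space $\mathcal A$. Let $a_0\in\mathcal A$ represent $\xi_0$. The oracle residual $\xi_0-\beta_0^\top x^\circ$ is independent of $x^\circ$, so (9) and (10) give
$$\sum_{\theta_i>0}a_{0i}^2/\theta_i\le1+o(1),\qquad\sum_{\theta_i=0}a_{0i}^2\le c^{-1/2}+\tau\sqrt c\,\|\beta_0\|^2=o(1).\tag{11}$$

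Let $\sqrt N\,U$, $\sqrt N\,H_2$ and $Z$ be the data matrices of $\zeta$, $h_2$ and $e$. Choose an orthogonal projection $\Pi$ of rank at most $K+1$ such that $(I-\Pi)e$ is independent of $(\xi,h)$, and hence of $(\zeta,h_2)$. Apply (F1) to $\Sigma_e-(I-\Pi)$ and use (10). This gives
$$M=W+U\Theta U^\top+o_p(1),\qquad W=\frac{Z(I-\Pi)Z^\top-\mathrm{tr}(I-\Pi)I}{\sqrt{Np}} .$$
Here $W$, $U$ and $H_2$ are independent, and $W$ meets the assumptions of Lemma 3 by (F2).

For $\beta=X^\top\alpha/\sqrt p$ and a new observation,
$$\beta^\top x^\circ=\zeta^\top\Theta U^\top\alpha+e^\top\Sigma_eZ^\top\alpha/\sqrt p .$$
By (F1) and (10), $Z\Sigma_e^2Z^\top/p=I+o_p(1)$ and $Z\Sigma_e\Pi\Sigma_eZ^\top/p=o_p(1)$. Uniformly in all coefficients, the portfolio variance is therefore $1+o_p(1)$ times
$$\mathcal R=\|a-\Theta U^\top\alpha\|^2+\|\eta_2\|^2+\|\alpha\|^2 .$$

**Step II.** Put $D=(I+\Theta)^{-1}$, $V=U(I+\Theta)$ and $y=Ua=VDa$. The estimator $\hat\eta$ minimizes $(y-H_2\eta_2)^\top T(y-H_2\eta_2)$ over $a\in\mathcal A$ and $\eta_2$. For a given $a$, the minimizing $\eta_2$ and the vector $\alpha$ from (4) are
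$$\eta_2=(H_2^\top TH_2)^{-1}H_2^\top Ty,\qquad\alpha=g_{\hat q}(M)(y-H_2\eta_2).$$

Both $g_{\hat q}$ and $g$ have the expansion $s+O(s^2)$ as $s\to0$. Hence $g-(x+3)^{-1}\in\mathcal C_2$, and $(x+3)^2(g_{\hat q}-g)\to0$ uniformly. We may therefore replace $g_{\hat q}$ by $g$.

The minimized criterion and $\mathcal R$ are quadratic forms in $Da$. Their matrices are built from
$$V^\top TV,\quad TV,\quad gV,\quad g,\quad(I-\Theta U^\top gU)(I+\Theta),\quad I-D,\quad H_2,\quad(H_2^\top TH_2)^{-1}.$$
By Lemmas 3 and 4, these are $O_p(1)$ and change by $o_p(1)$ when $M$ is replaced by $W+U\Theta U^\top$. Make this replacement, so that $M$ is independent of $H_2$.

Apply Lemma 4 conditionally on $(W,U)$, with $v=Ty$ and the span of the columns of $TV$, $gV$ and $g^2V$. Use $1-\lambda tJ=J$. Up to a uniform $o_p(\|Da\|^2)$, the criterion is $y^\top TJy$, and
$$\mathcal R=\|a-\Theta U^\top gJy\|^2+\|gJy\|^2+\kappa\|TJy\|^2\Big\{1+\int(gJ)^2d\nu_0\Big\}.$$
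By (5) at $\theta=0$, the brace equals $\int\psi^2d\nu_0$. Lemma 3 and the equality in (5) now give, with the same error,
$$\text{criterion}=q^2\sum_i\ell(\theta_i)a_i^2,\qquad\mathcal R=\Big\{1+\kappa\int(tJ)^2d\nu_0\Big\}\sum_ia_i^2\int\psi^2d\nu_{\theta_i}.\tag{12}$$
The last brace equals $\int tJ\,d\nu_0\big/\int tJ^2d\nu_0=(1+q)(1+w)/(2q^2)$.

**Step III.** Write $\ell_i=\ell(\theta_i)$. By Lemma 2, $\sum_i\ell_ia_i^2\asymp\|Da\|^2$, and (11) gives $\|Da_0\|=O(1)$. So the minimizer $\hat a$ is unique with probability tending to one, and $\|D\hat a\|=O_p(1)$. Its normal equation in the direction $\hat a-a_0$ gives
$$\sum_i\ell_i\hat a_i^2=\sum_i\ell_i\hat a_ia_{0i}+o_p(1).$$
Combining this with (12) and the inequality in (5),
$$q^2(1+q)\,\mathcal R\le\sum_i\big(2\ell_i\hat a_ia_{0i}-\theta_i\ell_i^2\hat a_i^2\big)+o_p(1).$$
Each term with $\theta_i>0$ is at most $a_{0i}^2/\theta_i$. The terms with $\theta_i=0$ sum to $o_p(1)$, by Cauchy–Schwarz and (11). Thus (11) bounds the right side by $1+o_p(1)$. ∎

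## E Proofs of Theorem 3 and Corollary 1

For $\gamma=0$, Theorem 3 follows from Theorem 1. Let $\gamma>0$. Step I constructs a prior, Step II compares its posterior with a Gaussian law, and Step III bounds the variance. The passage from a wide data matrix to a symmetric spiked model is in the spirit of Montanari & Wu (2022).

**Step I.** Take a grid of mesh $(np)^{-1/2}/\log n$ on the interval $|b|\le(np)^{-1/4}\log n$. It has $K_1=o(n)$ points, and their squares sum to $o(1)$. Put $K_0=K-K_1-1$ and $p_0=p-2K$.

Let $h\sim\mathcal N(0,I_{K_0})$, $f\sim\mathcal N(0,1)$ and standard normal $\epsilon_j$ be independent, and put $\xi=\vartheta^\top h+f$. The market consists of:

- two copies of $\xi$ and two copies of each $\xi-h_i$, all with independent $\mathcal N(0,\tau^2)$ noise added;
- $p_0$ assets $\xi-(b_jf+\epsilon_j)$, with each $b_j$ on the grid;
- two auxiliary assets of the latter form for each grid value.

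Assets with equal loadings form a block, and the auxiliary assets ensure that each block has at least two members. Thus $\Sigma\in\mathcal B_K$.

Draw $\vartheta\sim\mathcal N(0,I)$. Draw the $b_j$ independently from $\mathcal N(0,(np_0)^{-1/2})$ and round them to the grid. The squared rounding error is $o_p(1/n)$ in total. Given the unrounded loadings and the factors, rounding therefore changes the law of the data by $o_p(1)$ in Kullback–Leibler divergence. We may work with the unrounded $b$.

Every portfolio has return $\xi-\eta^\top h-\sum_j\beta_j(b_jf+\epsilon_j)$ plus independent noise. The auxiliary loadings and the rounding errors have norm $o_p(1)$. With $\beta$ restricted to the $p_0$ main assets, the variance is therefore at least $1-o_p(1)$ times
$$\mathcal R=\|\vartheta-\eta\|^2+(1-b^\top\beta)^2+\|\beta\|^2 .$$
For $\tau=\tau_n$ small enough, the choice $\eta=\vartheta$, $\beta=b/\|b\|^2$ shows that the oracle variance is at most $\{1+o_p(1)\}c^{-1/2}$. It remains to prove $\mathcal R\ge1/\{q^2(1+q)\}-o_p(1)$.

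**Step II.** Reveal the samples $\boldsymbol\xi$ and $H$ of $\xi$ and $h$. The noisy copies then carry no further information, and the main assets give $X=\mathbf fb^\top+Z$ with $Z$ standard Gaussian. Put $u=\mathbf f/\sqrt n$. Then
$$M:=\frac{XX^\top-p_0I}{\sqrt{np_0}}=W+uu^\top+o_p(1),\qquad W=\frac{ZZ^\top-p_0I}{\sqrt{np_0}} .$$
Use subscripts $1$ and $2$ for the column space of $H$ and its orthogonal complement. The component $u_2$ is observed, and $\vartheta=H^+(\boldsymbol\xi-\sqrt n\,u)$, where $H^+=(H^\top H)^{-1}H^\top$.

Given $u$, the columns of $X$ are independent $\mathcal N(0,I+\sqrt{n/p_0}\,uu^\top)$. Up to a constant, their log-likelihood is $nu^\top Mu/2-n\|u\|^4/4+o_p(n)$, uniformly on $\|u\|\le2$. On this ball, the log prior density of $\vartheta$ varies by $O_p(\sqrt n)$. The log-likelihood of the auxiliary assets varies by $o_p(n)$, since their loadings have norm $o(1)$. Including the prior of $u$, the posterior density of $u_1$ on the ball is proportional to
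$$\exp\Big\{-\frac n2u^\top(2I-M)u-\frac n4(\|u\|^2-1)^2+o_p(n)\Big\}.\tag{13}$$

Let $S=(2I-W_{11})^{-1}$. By (F2), $\|W_{11}\|\le2\sqrt\gamma+o_p(1)$ and, in probability,
$$n^{-1}\mathrm{tr}\,S\to1-q,\qquad n^{-1}\mathrm{tr}\,S^2\to(1-q)/(2q).$$
The true $u_1$ is $\mathcal N(0,I/n)$ and independent of $W$, so $u_1^\top Su_1\to1-q<1$. Hence $2I-M_{11}$ is positive definite with probability tending to one, and
$$S':=(2I-M_{11})^{-1}=S+Su_1u_1^\top S/q+o_p(1).$$

Let $\mathbb G$ be the Gaussian law defined by the first term of (13). It has covariance $S'/n$ and mean $\bar u=(S'M_{12}u_2,\,u_2)$. We have $\|u_2\|^2\to q^2$ and $M_{12}u_2=W_{12}u_2+q^2u_1+o_p(1)$. Given $u$ and the first block $Z_1$ of $Z$, the vector $W_{12}u_2$ is centered Gaussian with covariance $\{q^2I+o_p(1)\}/n$. Thus $\bar u_1=S(W_{12}u_2+qu_1)+o_p(1)$, and
$$\|\bar u\|^2\to q^2+2q^2\,\frac{1-q}{2q}=q,\qquad n^{-1}\mathrm{tr}\,S'\to1-q .$$
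Under $\mathbb G$, it follows that $\|u\|^2\to1$. The quartic term in (13) therefore changes the normalizing constant on the ball only by a factor $e^{o_p(n)}$. Consequently, the posterior is at most $e^{o_p(n)}\mathbb G$ on the ball. The ball has posterior probability tending to one. So every event that is exponentially unlikely under $\mathbb G$ has vanishing posterior probability.

**Step III.** Fix any estimator $(\eta,\beta)$. Given $u$ and the data, $b$ is Gaussian with mean $\{1+o_p(1)\}X^\top u/\sqrt{p_0}$ and covariance at most $(np_0)^{-1/2}I$. Hence
$$b^\top\beta=u^\top X\beta/\sqrt{p_0}+o_p(\|\beta\|).$$
Also, $\|X\|/\sqrt{p_0}\to1$. By (F3) and Step II, we may replace $u$ by $\bar u$ in this expression. Thus $|b^\top\beta|\le\{\sqrt q+o_p(1)\}\|\beta\|$, and (8) gives
$$(1-b^\top\beta)^2+\|\beta\|^2\ge\frac1{1+q}-o_p(1).$$

Under $\mathbb G$, the mean of $\|\vartheta-\eta\|^2$ is at least $\mathrm{tr}(S'H^{+\top}H^+)$. Given the column space of $H$, the matrix $H^{+\top}H^+$ is rotation invariant on that space and independent of $S'$. Its eigenvalues are $O_p(1/n)$, with average $\{1+o_p(1)\}/(n-K_0)$. The trace therefore tends to $(1-q)/q^2$.

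The function $\|\vartheta-\eta\|$ is $O_p(1)$-Lipschitz in $u$. By (F3) and Step II, $\|\vartheta-\eta\|^2\ge(1-q)/q^2-o_p(1)$ under the posterior as well. Finally,
$$\frac{1-q}{q^2}+\frac1{1+q}=\frac1{q^2(1+q)},$$
which proves Theorem 3. ∎

*Proof of Corollary 1.* Part (i) combines the three theorems. Part (ii) follows from Theorem 3, because $\mathcal B_K$ increases with $K$ and the constant diverges as $\gamma\uparrow1$.

For (iii), use only the noisy copies from Step I, with $K_0=n+1$, and make all remaining assets further noisy copies of $\xi$. Draw $\vartheta\sim\mathcal N(0,vI)$. Its component in the null space of $H$ is independent of the data given $H$. Hence, for fixed $n$, $\|\vartheta-\eta\|\to\infty$ in probability as $v\to\infty$. Every portfolio has variance at least $\|\vartheta-\eta\|^2$. If $\tau\to0$ fast enough, the oracle variance is at most $2$ with probability tending to one. This proves the claim. ∎
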